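# A Necessary and Sufficient Condition for the Global Convergence of Scale-Invariant Conjugate Gradient Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract** We study conjugate gradient formulas that are scale-invariant, locally Lipschitz and nondegenerate functions of the five inner products used in the classical formulas. The steps satisfy the strong Wolfe-Powell conditions and a two-sided sufficient descent condition. Under a stability assumption, which is needed only for nonnegative formulas and is automatic for sufficiently accurate line searches, we determine which formulas converge on all functions with a bounded level set and a Lipschitz gradient. Either the formula is nonnegative and contracts when the gradient does not change, or it amplifies no cycle of gradients. Every other formula fails on a function of six variables. In particular, the PH⁺ method of Chen and Zhao, with constant parameters in its sufficient descent range, is globally convergent if and only if μ₁ < μ₂ + μ₃ + μ₄.

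**Key words:** unconstrained optimization, conjugate gradient method, Wolfe-Powell conditions, global convergence, counterexample

A nonlinear conjugate gradient method minimizes a function $f$ with gradient $g$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{0.1}$$

The steplength $\alpha_k>0$ is usually required to satisfy the strong Wolfe-Powell (SWP) conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{0.2}$$

The classical choices of $\beta_k$ are the FR, DY, CD, PRP, HS and LS formulas (Table 1), and many hybrids of them are known [2]. Chen and Zhao [1] combined the PRP and HS denominators in the formula

$$\beta_k^{PH+}=\max\left\{0,\ \frac{\mu_1\|g_k\|^2-\mu_4|g_k^Tg_{k-1}|}{\mu_2|(g_k-g_{k-1})^Td_{k-1}|+\mu_3\|g_{k-1}\|^2}\right\},\tag{0.3}$$

where all $\mu_i>0$ and $\mu_2>\mu_1\sigma/(1-\sigma)$. They stressed nonnegativity and sufficient descent as design principles, and left the choice of parameters for further study.

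Convergence proofs have mainly followed two routes. The first compares $\beta_k$ with a formula whose products telescope. Al-Baali [3] treated FR with $\sigma<1/2$, Gilbert and Nocedal [4] treated $|\beta_k|\le\beta_k^{FR}$, and Dai and Yuan [5, 6] treated DY and related families. The second route, also from [4], assumes sufficient descent, $\beta_k\ge0$ and Property (∗), which makes $\beta_k$ small after a short step.

The negative results concern particular formulas. Powell [7] showed that PRP can cycle. Dai et al. [8] showed that the restriction $\beta_k\ge0$ cannot be relaxed for PRP-type methods, and Dai and Yuan [9] showed that CD can fail. The closest general result is due to Dai [10]. He gave a sufficient condition on the products of the numbers $\beta_k$ along a run, with an example showing that it is necessary in a certain sense. It does not decide whether a given formula can generate a bad sequence on some function.

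In this paper we decide that question for the class described in the abstract: suitably formulated, the two routes are the only ones. Section 1 defines the class and its assumptions. Section 2 proves the criterion, the main work being its necessity. Section 3 tests known formulas against it, and Section 4 concludes.

## 1 Algorithm

Put

$$h_k=-\frac{g_k^Td_k}{\|g_k\|^2},\quad \omega_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}},\quad \rho_k=\frac{\|g_k\|}{\|g_{k-1}\|},\quad \theta_k=\angle(g_k,g_{k-1}).$$

Any function of $\|g_k\|^2$, $\|g_{k-1}\|^2$, $g_k^Tg_{k-1}$, $g_k^Td_{k-1}$ and $g_{k-1}^Td_{k-1}$ that is homogeneous of degree zero can be written as the first equation below. The second then follows from (0.1):

$$\beta_k=\Phi(h_{k-1},\omega_k,\rho_k,\theta_k),\qquad h_k=1+\frac{\omega_kh_{k-1}\beta_k}{\rho_k^2}.\tag{1.1}$$

Fix $\delta\in(0,1)$, $\sigma\in[0,1)$ and $H=[h_-,h_+]$ with $0<h_-<1<h_+$. Write $H^\circ=(h_-,h_+)$. The usual inequality $\delta<\sigma$ serves to guarantee that steps exist, and we shall not need it. A step with $g_{k+1}^Td_k=0$ is called *stationary*.

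**Algorithm 1.1**

Step 0. Choose $x_1$ and set $d_1=-g_1$, $k=1$. Stop whenever a zero gradient is found.

Step 1. Choose any $\alpha_k>0$ for which (0.2) holds and (1.1) gives $h_{k+1}\in H^\circ$.

Step 2. Compute $x_{k+1}$ and $d_{k+1}$ from (0.1) and (1.1), increase $k$, and return to Step 1.

**Remark 1.1** The test $h_{k+1}\in H^\circ$ is a two-sided sufficient descent condition, and every stationary step passes it. For PRP⁺ $=\max\{0,\beta^{PRP}\}$ it is an extra requirement on the line search, like the descent test in [4]. For (0.3) it is automatic with a suitable $H$.

Our criterion involves only the scalar recursion (1.1). We use the following terms.

- A *move* is a triple $(\omega,\rho,\theta)\in[-\sigma,\sigma]\times(0,\infty)\times[0,\pi]$. A move $(0,\rho,\pi/2)$ is a *reset*, and a move $(\omega,1,0)$ is *idle*.
- A *path* is a state $h_0\in H$ and a sequence of moves for which (1.1) keeps all $h_j$ in $H$. The numbers $\beta_j$ are its *coefficients*. The *gain* of a path of length $N$ is $|\beta_1\cdots\beta_N|$.
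- A *chain* is a path with $h_0=1$ and all $h_j\in H^\circ$.
- A *cycle* is a chain of length $N$ with $\omega_N=0$ and $\rho_1\cdots\rho_N=1$. It ends at $h_N=1$, so cycles can be concatenated.

Let $P_N$ be the largest gain of a path of $N$ idle moves. Since $P_{N+M}\le P_NP_M$, we may define

$$\Lambda=\lim_{N\to\infty}\frac{\log P_N}{N}=\inf_N\frac{\log P_N}{N}\in[-\infty,\infty).$$

Write $b(h,\omega)=\Phi(h,\omega,1,0)$ and $\varphi_\omega(h)=1+\omega h\,b(h,\omega)$.

**Assumption F** (regularity and nondegeneracy) $\Phi$ is locally Lipschitz, $\Phi(h,0,\rho,\pi/2)>0$ for all $h\in H$ and $\rho>0$, and $\sup_\rho\Phi(1,0,\rho,\pi/2)/\rho=\infty$.

**Assumption S** (stability) Some compact interval $H_0\subset H^\circ$ contains every $\varphi_\omega(H)$, and one of the following holds:

(a) $|b|<1$ on $H_0\times[-\sigma,\sigma]$;

(b) $b>0$ on $H_0\times[-\sigma,\sigma]$, and there are $C$ and $\zeta\in(0,1)$ such that every composition of $j$ maps $\varphi_\omega$ is $C\zeta^j$-Lipschitz on $H$.

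**Remark 1.2** Assumption F holds for all formulas named in this paper. Its last part follows from $\Phi(1,0,\rho,\pi/2)=\rho^2$, which says that the formula reduces to the linear conjugate gradient method.

Assumption S is used only for nonnegative formulas. It holds for every $\sigma$ when $b\equiv0$, as with the PRP numerator. It also holds for all small $\sigma$ whenever F holds and $b(1,0)\ge0$. Indeed, $\varphi_\omega$ is then $O(\sigma)$-Lipschitz with values $1+O(\sigma)$, so (a) holds if $b(1,0)=0$ and (b) holds otherwise.

**Lemma 1.1** Suppose that F and S(b) hold. If $\Lambda>0$, some idle cycle has gain greater than 1. If $\Lambda=0$, there is an infinite idle chain whose partial products lie between two positive constants.

**Proof** Let $Q_N$ be the largest gain of an idle cycle of length $N$. Repeating such a cycle gives $Q_N\le e^{N\Lambda}$.

Take a path attaining $P_N$, replace its initial state by 1, and replace $\omega_N$ by 0. For $1\le j<N$ the old and new states lie in $H_0$ and differ by $O(\zeta^j)$. Since $\log b$ is Lipschitz there, $P_N\le CQ_N$ with $C\ge1$ independent of $N$. Thus

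$$e^{N\Lambda}\le P_N\le CQ_N\le Ce^{N\Lambda}.$$

This proves the first claim. If $\Lambda=0$, all partial products of a cycle attaining $Q_N$ lie in $[C^{-2},C]$. A diagonal subsequence as $N\to\infty$ gives the infinite chain. ∎

## 2 Global convergence results

Let $f$ be continuously differentiable.

**Assumption A** The set $\Omega=\{x:f(x)\le f(x_1)\}$ is bounded.

**Assumption B** The gradient is $L$-Lipschitz on $\Omega$.

We call $\Phi$ *globally convergent* if $\liminf\|g_k\|=0$ for every infinite run of Algorithm 1.1, in every dimension, whenever A and B hold. Consider two conditions.

**(I)** No chain has a negative coefficient, and $\Lambda<0$.

**(II)** Every cycle has gain at most 1.

**Theorem 2.1** Suppose that F holds. If no chain has a negative coefficient, suppose also that S holds. Then $\Phi$ is globally convergent if and only if (I) or (II) holds.

When both fail, there is a function on $R^6$, with a globally Lipschitz gradient and bounded level sets, on which a run has $\inf_k\|g_k\|>0$. The sufficiency of (I) or (II) does not require S.

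**Proof of sufficiency** We adapt the product argument of [10] and the window argument of [4]. Suppose that $\inf\|g_k\|>0$. Conditions (0.2) and B give

$$f(x_k)-f(x_{k+1})\ge\frac{\delta(1-\sigma)}L\,\frac{(g_k^Td_k)^2}{\|d_k\|^2}.$$

Hence $\sum\|d_k\|^{-2}<\infty$. Squaring $d_k+g_k=\beta_kd_{k-1}$ gives

$$\beta_k^2\|d_{k-1}\|^2=\|d_k\|^2-(2h_k-1)\|g_k\|^2=\|d_k\|^2\big(1+O(\|d_k\|^{-2})\big).\tag{2.1}$$

So only finitely many $\beta_k$ vanish. Let $l$ be the last such index, or $l=1$ if there is none. Then $h_l=1$, and multiplying the relations (2.1) yields

$$|\beta_{l+1}\cdots\beta_k|\to\infty.\tag{2.2}$$

Append to the moves $l+1,\dots,k$ the reset with $\rho=\|g_l\|/\|g_k\|$. These ratios lie in a compact subset of $(0,\infty)$, so the added coefficient is bounded below by a positive constant. For large $k$ we obtain a cycle with gain above 1. Thus (II) fails.

Now suppose that (I) holds, and choose $N$ with $P_N\le1/4$. By compactness there is $\eta>0$ such that any $N$ consecutive coefficients of the run have product at most $1/2$, provided $\|g_i-g_{i-1}\|\le\eta$ throughout that block. Otherwise a limit of blocks would be an idle path with gain at least $1/2$.

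Since $\beta_k\ge0$ and $\|d_k\|\to\infty$, the angle between $d_{k-1}$ and $d_k$ tends to zero. Fix $M$. In any sufficiently late window of $M$ blocks, all steps make an angle of at most $\pi/3$ with the first, so their total length is at most $2\operatorname{diam}\Omega$. At most $J=2L\operatorname{diam}\Omega/\eta$ of these blocks therefore contain a gradient change larger than $\eta$.

The coefficients of the run have a bound $\bar\beta\ge1$, so the product over the window is at most $\bar\beta^{NJ}2^{J-M}$. This is below 1 for large $M$, contradicting (2.2). ∎

For necessity we construct the iterates first and the function afterwards. A *stalled orbit of size $D$* consists of sequences $x_k,g_k,d_k,f_k$ and $\alpha_k>0$, for $k\ge0$, with three properties.

(O1) $\|g_0\|=1$ and $d_0=p-g_0$, where $p\perp g_0$ and $\|p\|=D$. The recurrences in (0.1) and (1.1) hold, $|\omega_k|\le\sigma$, $h_k\in H^\circ$, the $x_k$ are bounded, and $\inf\|g_k\|>0$.

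(O2) $f_k-f_{k+1}\ge\alpha_k|g_k^Td_k|$.

(O3) There are tolerances $\epsilon_k>0$, constants $c,C>0$, and a function $F$ with locally Lipschitz gradient near the closure of $\{x_k\}$, such that

$$\|x_j-x_k\|\ge c\epsilon_k\ \ (j\ne k),\qquad \|g_k-\nabla F(x_k)\|\le C\epsilon_k,\qquad |f_k-F(x_k)|\le C\epsilon_k^2.$$

**Lemma 2.1** Suppose that F holds and that stalled orbits of every sufficiently large size exist in $R^n$. Then Algorithm 1.1 has a run with $\inf\|g_k\|>0$ on a function on $R^n$ with globally Lipschitz gradient and bounded level sets.

**Proof** Choose $\rho$ so that $D=\beta_0/\rho$ is large, where $\beta_0=\Phi(1,0,\rho,\pi/2)$, and take an orbit of that size. Using a smooth cutoff, extend $F$ so that its gradient is globally Lipschitz and $F(x)=\|x\|^2$ for large $x$.

Let $\chi$ be smooth, supported in the unit ball and equal to 1 near 0. Put

$$f(x)=F(x)+\sum_k\chi\Big(\frac{3(x-x_k)}{c\epsilon_k}\Big)\Big[f_k-F(x_k)+(g_k-\nabla F(x_k))^T(x-x_k)\Big].$$

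The summands have disjoint supports and uniformly bounded second derivatives. Also $\epsilon_k\to0$, since the points are bounded and separated. So the series converges in $C^1$, $\nabla f$ is Lipschitz, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.

It remains to prepend a steepest descent step. Put $d_{-1}=-g_{-1}=p/\beta_0$ and $x_{-1}=x_0-\alpha d_{-1}$, with $\alpha$ so large that $x_{-1}$ is far from the other points. One more bump gives $f$ the gradient $g_{-1}$ and the value $f_0+\alpha\|g_{-1}\|^2$ there. The first move is then the reset $(0,\rho,\pi/2)$, and it produces $d_0$. ∎

We shall use two simple facts. First, the angles of a finite chain can be moved into $(0,\pi)$ without spoiling any strict inequality.

Second, for such a chain put $r_i=\rho_1\cdots\rho_i$. Let the numbers $\kappa_i$ be small, in terms of $\min r_i$ and $\min\sin\theta_i$ only. Then one can successively choose vectors $v_i$ in a plane with

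$$\|v_i\|^2=r_i^2-\kappa_i^2,\qquad v_{i-1}^Tv_i=r_{i-1}r_i\cos\theta_i-\kappa_{i-1}\kappa_i,\tag{2.3}$$

because these data satisfy the strict Cauchy-Schwarz inequality. If $e$ is a unit vector orthogonal to the plane, the vectors $\kappa_ie+v_i$ have norms $r_i$ and consecutive angles $\theta_i$.

Below, Assumption F is in force, and $o(1)$ refers to $D\to\infty$, uniformly in $k$. In the first construction the iterates travel back and forth near a line, as in Powell's example [7].

**Lemma 2.2** If (II) fails and some chain has a negative coefficient, then stalled orbits of every large size exist in $R^6$.

**Proof** *Step 1: the moves.* Let $\mathcal A$ be a cycle with gain above 1. A zero coefficient returns $h$ to 1, so there is a chain whose last coefficient is negative and whose other coefficients are positive. Closing it by a reset gives a cycle $\mathcal R$ with negative product. We may assume that all angles of $\mathcal A$ and $\mathcal R$ lie in $(0,\pi)$.

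Deform the negative move of $\mathcal R$ linearly into the reset with the same $\rho$. Its coefficient takes every small value $\eta>0$, and the next state is then $1+O(\eta)\in H^\circ$. This gives a cycle $\mathcal S_\eta$ with positive coefficients. One of them equals $\eta$, and the others lie between positive constants independent of $\eta$.

A *leg* consists of a move $(0,1,\theta_1)$ with $\theta_1$ near $\pi/2$, then $\mathcal S_\eta$, then an even number $M$ of copies of $\mathcal A$, and finally $\mathcal R$. Let $N$ be its length and $j$ the position of the coefficient $\eta$. Repeat the leg periodically. Write $\bar h_k,\bar\beta_k$ for the states and coefficients, and put $\Pi_k=\bar\beta_1\cdots\bar\beta_k$, $\Pi_0=1$. Then $\Pi_{k+N}=-G\Pi_k$ with $G>0$.

Because $\mathcal A$ has gain above 1,

$$\sum_{j<i\le N}|\Pi_j/\Pi_i|\le C_0,$$

with $C_0\ge1$ independent of $\eta$ and $M$. Put $\lambda=1/(4C_0)$ and fix a small $\kappa>0$. Take $\kappa_1>\dots>\kappa_N$ with $\kappa_i\in[\kappa/2,\kappa]$ for $i\le j$ and $\kappa_i\in[\lambda\kappa/2,\lambda\kappa]$ for $i>j$. Set $\cos\theta_1=-\kappa_1\kappa_N$. The smallness of $\kappa$ needed for (2.3) and for $\bar\beta_1>0$ does not depend on $\eta$ or $M$.

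Since $\Pi_i>0$ for $i\le j$,

$$S:=\sum_{i=1}^N\frac{\kappa_i}{\Pi_i}\ge\frac{\kappa}{4\Pi_j},\qquad \Pi_j=O(\eta).$$

Choose first $\eta$ small and then $M$ large, so that $S\kappa_N>2$ and $G\ge4/\lambda$. Then

$$S(\kappa_N-\kappa_1/G)>1.\tag{2.4}$$

*Step 2: the limiting pattern.* For $k=mN+i$ with $1\le i\le N$, put $\gamma_k=(-1)^m\kappa_ie_2+v_k$. Here the $v_k$ satisfy (2.3) within each leg. They lie in $\operatorname{span}(e_3,e_4)$ for even $m$ and in $\operatorname{span}(e_5,e_6)$ for odd $m$, and they have period $2N$. The $\gamma_k$ realize all prescribed ratios and angles, including $\theta_1$.

For a $2N$-periodic real sequence $t_k$, define

$$E_k=-\sum_{l>k}(t_l-t_k)\frac{\gamma_k^T\gamma_l}{\Pi_l}.$$

First take $t_k=1$ on even legs and $t_k=0$ on odd legs. Only legs of the opposite parity contribute to $E_k$, and we find

$$E_{mN+i}=\frac{\kappa_iS\,G^{-m-1}}{1-G^{-2}}.$$

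Consequently

$$|\Pi_k|(E_k-E_{k+1})>|t_{k+1}-t_k|\,\bar h_k\|\gamma_k\|^2.\tag{2.5}$$

Within a leg this holds because the $\kappa_i$ decrease. Between legs the right side is 1, and it follows from (2.4).

Both sides of (2.5) are periodic in $k$ and continuous in the $t_k$. We can therefore perturb $t_1,\dots,t_{2N}$, keeping (2.5), so that they are distinct and $t_{k+1}-t_k$ always has the sign of $\Pi_k$. Between legs the sign is already correct.

*Step 3: the orbit.* Start with $g_0=\gamma_0$ and $d_0=De_1-g_0$. Write $d_k=D_k(e_1+q_k)$ with $q_k\perp e_1$, and set

$$g_k=\gamma_k+\tau_ke_1,\qquad \tau_k=\frac{\omega_kg_{k-1}^Td_{k-1}}{D_{k-1}}-\gamma_k^Tq_{k-1}.\tag{2.6}$$

This realizes the prescribed $\omega_k$ exactly. Computing $\beta_k$ from $\Phi$, we get

$$D_k=\beta_kD_{k-1}-\tau_k,\qquad q_k=q_{k-1}-\tilde\gamma_k/D_k,\qquad \tilde\gamma_k:=\gamma_k-\tau_kq_{k-1}.\tag{2.7}$$

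We claim that

$$\|q_k\|+|\tau_k|=O(1/D),\qquad h_k=\bar h_k+o(1),\qquad D_k/D_{k-1}=\bar\beta_k+o(1).\tag{2.8}$$

Suppose that a leg starts with $h=1$, $|D_k|\ge D$ and $\|q_k\|+|\tau_k|\le D^{-1/2}$. Continuity over its $N$ steps gives the last two estimates, so $|D_k|$ grows by a factor of at least $(1+G)/2$ over the leg. Summing (2.7) from the beginning, and using (2.6), gives the first estimate. The leg ends with $h=1$ exactly, so the induction continues.

Let $q_\infty=\lim q_k$, and put

$$w_k=-\sum_{l>k}(t_l-t_k)\frac{\tilde\gamma_l}{D_l},\qquad x_k=t_k(e_1+q_\infty)+w_k,\qquad f_k=\gamma_k^Tw_k.$$

By (2.7), $w_{k+1}-w_k=(t_{k+1}-t_k)(q_k-q_\infty)$. Hence $x_{k+1}-x_k=\alpha_kd_k$ with $\alpha_k=(t_{k+1}-t_k)/D_k>0$, and (O1) holds.

By (2.8) and geometric domination of the series,

$$|D_k|(f_k-f_{k+1})=|\Pi_k|(E_k-E_{k+1})+o(1).$$

So (2.5) gives (O2) for large $D$. It also gives $f_k-f_{k+1}\ge c\epsilon_k$, where $\epsilon_k=1/|D_k|$.

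Take a smooth curve $\gamma(t)\perp e_1$ with $\gamma(t_k)=\gamma_k$. For $w\perp e_1$, define $F(t(e_1+q_\infty)+w)=\gamma(t)^Tw$. Then $F(x_k)=f_k$. Since $w_k$ and $q_{k-1}-q_\infty$ are $O(\epsilon_k)$,

$$\nabla F(x_k)=\gamma_k-(\gamma_k^Tq_\infty)e_1+O(\epsilon_k)=g_k+O(\epsilon_k).$$

Finally, $|f_l-f_k|\ge c'\epsilon_k$ for $l\ne k$, and $F$ is Lipschitz on bounded sets. This gives the separation in (O3). ∎

For nonnegative formulas we use *planar steps*, modelled on Powell's two-dimensional analysis of FR [11]. In an oriented plane, let $g_{k-1}$ be a unit vector on the right of a long vector $d_{k-1}$, with $h_{k-1}\in H$. Given $\omega_k$, let $g_k$ be the unit vector on the same side with $g_k^Td_{k-1}=-\omega_kh_{k-1}$. Then $\rho_k=1$ and $\theta_k=O(1/\|d_{k-1}\|)$.

While $\beta_k$ lies between fixed positive constants, the direction turns to the left through an angle $\Delta_k$, and

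$$\|d_k\|=\beta_k\|d_{k-1}\|\big(1+O(\|d_k\|^{-2})\big),\qquad \Delta_k=\frac{1+o(1)}{\|d_k\|}.\tag{2.9}$$

The first relation is (2.1). The second follows by taking the component of $d_k$ normal to $d_{k-1}$.

**Lemma 2.3** If S(b) holds and $\Lambda>0$, then stalled orbits of every large size exist in $R^2$.

**Proof** Make planar steps, repeating the values $\omega_k$ of the idle cycle in Lemma 1.1. Each period starts with $h=1$. For large $D$, continuity shows that $h_k\in H^\circ$ and that $\|d_k\|$ grows by at least a fixed factor greater than 1 in each period.

Put $\epsilon_k=1/\|d_k\|$ and $u_k=\epsilon_kd_k$. Then $\sum_{j\ge k}\epsilon_j=O(\epsilon_k)$. Hence $u_k=u_\infty+O(\epsilon_k)$ and $g_k=g_\infty+O(\epsilon_k)$, with $g_\infty\perp u_\infty$. Take

$$\alpha_k=\epsilon_k^2,\qquad x_k=-\sum_{j\ge k}\epsilon_ju_j,\qquad f_k=\sum_{j\ge k}\epsilon_j^2h_j,\qquad F(x)=g_\infty^Tx.$$

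Properties (O1) and (O2) are immediate. Both $f_k$ and $F(x_k)$ are $O(\epsilon_k^2)$. The points are separated as required because $u_j^Tu_\infty\ge1/2$ for all $j$. ∎

When $\Lambda=0$, idle moves no longer produce growth. They do allow the direction to be turned around at a bounded cost.

**Lemma 2.4** Suppose that S(b) holds and $\Lambda=0$. There is a constant $C_1$ with the following property. Start with $\|g\|=1$, $h=1$ and $\|d\|=D$ large, and let $\Psi\in[0,\pi]$. Then finitely many planar steps, the last with $\omega=0$, turn $d$ through $\Psi+O(1/D)$. Along them $h_k\in H^\circ$, $\beta_k>0$ and $D/C_1\le\|d_k\|\le C_1D$.

**Proof** Use the values $\omega_k$ of the infinite chain in Lemma 1.1, whose states and coefficients we call $\bar h_k$ and $b_k$. Continue while the total turn is at most 4 and $\|d_k\|\ge\sqrt D$.

Since $h_k=\varphi_{\omega_k}(h_{k-1})+O(\theta_k)$, Assumption S(b) gives

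$$|h_k-\bar h_k|\le C\sum_{i\le k}\zeta^{k-i}\theta_i=o(1).$$

Thus $h_k\in H^\circ$, the $\beta_k$ lie between positive constants, and

$$\sum_{i\le k}|\log(\beta_i/b_i)|\le C\sum_{i\le k}\theta_i\le C'\sum_{i\le k}\Delta_i=O(1).$$

By (2.9), $\log(\|d_k\|/D)=\log(b_1\cdots b_k)+O(1)=O(1)$. So the restriction $\|d_k\|\ge\sqrt D$ never becomes active, and each step turns through an angle of order $1/D$. Stop when the turn first reaches $\Psi$, and add one step with $\omega=0$. ∎

**Lemma 2.5** Suppose that S(b) holds, $\Lambda=0$, no chain has a negative coefficient, and (II) fails. Then stalled orbits of every large size exist in $R^4$.

**Proof** The orbit will approach a curve made of two straight sides and two semicircles. The direction is amplified on the sides and turned on the semicircles. Put $V=\operatorname{span}(e_3,e_4)$ and

$$u(\psi)=e_1\cos\psi+e_2\sin\psi,\qquad n(\psi)=e_1\sin\psi-e_2\cos\psi.$$

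*Step 1: an amplifying pattern.* We construct a cycle with positive coefficients and gain at least $6C_1$, realized by vectors

$$\gamma_j=-e_2+v_j\quad(0\le j\le N),\qquad v_j\in V,\qquad v_0=v_N=0.$$

Since $b(1,0)>0$, there is a small $a>0$ such that the moves with $h=1$ and $\omega=0$ from $v=0$ to $\|v\|=a$, and back, have positive coefficients.

Make the first of these moves. Next make a reset to a vector of large norm $R$. This requires $v^Tv'=-1$, which is possible when $a\sqrt{R^2-1}\ge1$. Then follow $M$ copies of a cycle with gain above 1, using (2.3) with $\kappa_i=1/R$ and scaling by $R$. Finish with a reset to $\|v\|=a$ and the move back to $v=0$.

The choice of $R$ is independent of $M$, so a large $M$ gives the required gain.

*Step 2: gradients and directions.* Let $T$ be a large constant, to be fixed before $D$. Constants in $O(\cdot)$ will not depend on $T$, while those in $O_T(\cdot)$ may.

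Stage $m\ge0$ starts, in its own orthonormal coordinates, from $g=-e_2$ and $d=\varepsilon_m^{-1}e_1+e_2$, where $\varepsilon_0=1/D$. Make $N$ steps by rule (2.6) with the pattern of Step 1. Normalize the last gradient to unit length, which preserves $\omega_N=0$. As in (2.8), all $q$ and $\tau$ are $O(\varepsilon_m)$, and the coefficients are within $o(1)$ of those of the pattern.

Now apply Lemma 2.4, in the plane of the current $g$ and $d$, with $\Psi=\pi-T\varepsilon_m$. At the end $d=p-g$ with $p\perp g$. Put $\varepsilon_{m+1}=1/\|p\|$. By our choice of the gain,

$$c\varepsilon_m\le\varepsilon_{m+1}\le\varepsilon_m/2.$$

Let $W(\psi)$ rotate the $(e_1,e_2)$-plane by $\psi$ and fix $V$. The final pair $(p/\|p\|,-g)$ is the image of $(e_1,e_2)$ under an orthogonal matrix $W(\pi-T\varepsilon_m)+O(\varepsilon_m)$. Use it to define the coordinates of the next stage. The coordinate frames then satisfy

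$$U_{m+1}=U_mW(\pi-T\varepsilon_m)+O(\varepsilon_m).$$

Put $T_m=T\sum_{i\ge m}\varepsilon_i\in[T\varepsilon_m,2T\varepsilon_m]$. Consecutive matrices $U_mW(-m\pi-T_m)$ differ by $O(\varepsilon_m)$. After one global orthogonal change of coordinates their limit is $I$, and

$$U_m=W(m\pi+T_m)+O(\varepsilon_m).$$

In these coordinates, throughout stage $m$,

$$d_k=a_k(u(\psi_k)+z_k),\qquad z_k\in V,\quad \|z_k\|=O(\varepsilon_m),\quad a_k\asymp1/\varepsilon_m.$$

At the local indices $j=0,\dots,N$ we have

$$\psi_k=m\pi+T_m+O(\varepsilon_m),\qquad g_k=n(m\pi)+v_j+O_T(\varepsilon_m).\tag{2.10}$$

During the turn, $g_k=n(\psi_k)+O(\varepsilon_m)$. Taking the $n(\psi_{k-1})$-component of (0.1) shows that $\Delta_k:=\psi_k-\psi_{k-1}=(1+o(1))/a_k$ at every step.

*Step 3: the points.* Let $c_m=(-1)^me_1$ and $\lambda_m=T\varepsilon_m$. Define planar points by

$$X_0=-e_1+n(0),\qquad X_{k+1}=X_k+\ell_ku(\psi_k).$$

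The lengths $\ell_k$ are fixed by two rules.

- At local indices $1\le j<N$ (*side points*), require $e_1^TX_k=(-1)^m(2j/N-1)$.
- From local index $N$ to the end of the stage (*arc points*), require $X_k=c_m+r_kn(\psi_{k-1}-\lambda_m)$ for some $r_k>0$.

The first $N$ steps of a stage (*side steps*) have $\ell_k=2/N+o(1)$. Between consecutive arc points, elementary trigonometry gives

$$r_{k+1}\cos\lambda_m=r_k\cos(\lambda_m+\Delta_k),\qquad \ell_k=\frac{r_k\sin\Delta_k}{\cos\lambda_m},\qquad r_k-r_{k+1}\ge\ell_k\sin\lambda_m.\tag{2.11}$$

By (2.10) and (2.11), stage $m$ changes the distance from the segment $\Sigma=[-e_1,e_1]$ by $O_T(\varepsilon_m)$. Inductively, for large $D$ this distance remains in $[1/2,2]$, all $\ell_k$ are positive, and each stage has length $O(1)$.

Set $\alpha_k=\ell_k/a_k$ and $x_k=X_k+\xi_k$, where

$$\xi_k=-\sum_{i\ge k}\ell_iz_i=O(\varepsilon_m).$$

Then (O1) holds.

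*Step 4: the function values.* Choose a smooth $V$-valued function $v(X)$ that vanishes for $|e_1^TX|\ge1-1/N$. For $1\le j<N$, let it equal $v_j$ near the two segments

$$\{(-1)^m(2j/N-1)e_1+r\,n(m\pi):1/2\le r\le2\},\qquad m=0,1.$$

Put

$$F(X+\xi)=\operatorname{dist}(X,\Sigma)+v(X)^T\xi.$$

Its gradient is locally Lipschitz where $X\notin\Sigma$. Set $f_0=1$, $f_k=F(x_k)$ at side points, and $f_k=r_k$ at arc points. Give the points of stage $m$ the tolerance $\varepsilon_m$.

The angles $\psi_{k-1}-\lambda_m$ of an arc leave $[m\pi,(m+1)\pi]$ by at most $O_T(\varepsilon_m)$. With Step 2, this gives

$$f_k-F(x_k)=O_T(\varepsilon_m^2),\qquad g_k-\nabla F(x_k)=O_T(\varepsilon_m).$$

Next, $\alpha_k|g_k^Td_k|\le C_2\ell_k\varepsilon_m$. On an arc, (2.11) gives (O2) once $T\ge2C_2$. On a side step, (2.10) and the bound on $\xi_k$ give, for large $D$,

$$f_k-f_{k+1}=\ell_k\sin(\psi_k-m\pi)+O(\varepsilon_m)+O_T(\varepsilon_m^2)\ge(T/N-C_3)\varepsilon_m.$$

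The constants $C_2$ and $C_3$ do not depend on $T$. Fix $T$ so large that (O2) holds here too and each side step lowers $f_k$ by at least $\varepsilon_m$.

It remains to check separation. Two points of the same arc have polar angles differing by at least $c\varepsilon_m$ and at most $\pi+o(1)$, so they are separated as required. For any other pair, from stages $m\le m'$, a side step of stage $m$ or $m+1$ lies between them. Their $F$-values thus differ by at least $c\varepsilon_m-O_T(\varepsilon_m^2)$. Since $F$ is Lipschitz on bounded sets, (O3) follows for large $D$. ∎

**Proof of necessity in Theorem 2.1** Suppose that (I) and (II) fail. If some chain has a negative coefficient, use Lemma 2.2. Otherwise $\Lambda\ge0$. Since S(a) would imply $\Lambda<0$, S(b) holds, and Lemma 2.3 or Lemma 2.5 applies.

Lemma 2.1 then gives the function. Adding the squares of any unused coordinates places it on $R^6$. ∎

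## 3 Tests of known formulas

For stationary steps the criterion becomes pointwise. It is then a converse to the two theorems of Gilbert and Nocedal.

**Corollary 3.1** Let $\sigma=0$, let F hold, and put $\Phi_0(\rho,\theta)=\Phi(1,0,\rho,\theta)$. Suppose that $\Phi_0(\rho,\pi/2)=\rho^2$. Then $\Phi$ is globally convergent if and only if at least one of the following holds:

(i) $\Phi_0\ge0$ everywhere and $\Phi_0(1,0)<1$;

(ii) $|\Phi_0(\rho,\theta)|\le\rho^2$ everywhere, that is, $|\beta_k|\le\beta_k^{FR}$.

**Proof** Every chain has $h_j=1$, and $\Lambda=\log|\Phi_0(1,0)|$. So (I) is (i). When $\Phi_0\ge0$, Assumption S holds with $H_0=\{1\}$.

Condition (ii) implies (II) because $\prod\rho_j=1$ on a cycle. A move violating (ii), followed by the reset with ratio $1/\rho$, is a cycle with gain above 1. ∎

**Corollary 3.2** Let the parameters in (0.3) be positive constants with $\mu_2>\mu_1\sigma/(1-\sigma)$. The PH⁺ method with the SWP line search, and no further test, is globally convergent if and only if

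$$\mu_1<\mu_2+\mu_3+\mu_4.\tag{3.1}$$

If (3.1) fails, there is a counterexample in which every step is stationary.

**Proof** Here

$$\Phi=\frac{\rho^2A}{\mu_2(1-\omega)h+\mu_3},\qquad A=\max\{0,\ \mu_1-\mu_4|\cos\theta|/\rho\}.$$

Assumption F holds. Also $|h_k-1|\le\mu_1\sigma/(\mu_2(1-\sigma))<1$, so we may choose $H$ to make the test in Step 1 automatic.

Put $Y(h)=\mu_2h+\mu_3$. From (1.1) we obtain an identity of the kind used in [6]:

$$\beta_k=\rho_k^2\,\frac{Y(h_k)}{Y(h_{k-1})}\left(1+\frac{A-\mu_2-\mu_3}{Y(h_k)}\right).$$

On idle moves $A=\max\{0,\mu_1-\mu_4\}$. Under (3.1) the last factor then lies in $[0,q]$ for some $q<1$, and the other factors telescope. Thus (I) holds.

If (3.1) fails, apply Theorem 2.1 with $\sigma=0$, where S holds. We have $\Lambda=\log\frac{\mu_1-\mu_4}{\mu_2+\mu_3}\ge0$. The single reset $(0,1,\pi/2)$ is a cycle with gain $\mu_1/(\mu_2+\mu_3)>1$. So both conditions fail, and the resulting run satisfies (0.2) for every $\sigma$. ∎

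**Remark 3.1** The comparisons with DY and FR in [1] require $\mu_1\le\mu_2$ or $\mu_1\le\mu_3$. The parameters $(3,2,1,1)$ tested there with $\sigma=0.1$ satisfy neither, but they do satisfy (3.1). The parameters $(4,2,1,1)$ retain nonnegativity and sufficient descent, yet are not globally convergent. Hence Theorem 2.2 of [1] needs a restriction on the parameters, and for constant parameters (3.1) is the exact one.

**Corollary 3.3** For every fixed $t\in(0,1)$ and every $\sigma\in(0,1)$, the formula $t\beta_k^{FR}+(1-t)\beta_k^{DY}$ is not globally convergent.

**Proof** It suffices to treat small $\sigma$, for which S holds. The idle cycle $(\omega,1,0),(0,1,0)$ has coefficients

$$\beta_1=t+\frac{1-t}{1-\omega},\qquad \beta_2=t+\frac{1-t}{1+\omega\beta_1}.$$

Its gain is $1+2t(1-t)\omega^2+O(\omega^3)$, which exceeds 1 for small $\omega\ne0$. So (II) fails and $\Lambda>0$. ∎

Table 1 collects further cases for Algorithm 1.1 with $\sigma>0$. In it, $y=\rho^2-\rho\cos\theta$ and $h'$ is the next state. A failure for a smaller $\sigma$ is also a failure for a larger one, so S is no obstacle. The first five rows recover known behavior.

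**Table 1 Results of the criterion**

| Formula | $\Phi$ | Reason | Convergent |
|---|---|---|---|
| FR | $\rho^2$ | (II) | yes |
| DY | $\rho^2/((1-\omega)h)=\rho^2h'/h$ | (II) | yes |
| CD | $\rho^2/h$ | an idle cycle has gain $1/(1+\omega)$, with $\omega<0$ | no |
| PRP, HS, LS | $y$, $\ y/((1-\omega)h)$, $\ y/h$ | Corollary 3.1 | no |
| PRP⁺, HS⁺, LS⁺ | positive parts of the above | (I), since $b\equiv0$ | yes |
| max{FR, PRP} | $\max\{\rho^2,y\}$ | Corollary 3.1 | no |
| $t\,$FR $+\,(1-t)\,$PRP⁺, $0<t<1$ | $t\rho^2+(1-t)\max\{0,y\}$ | (I), since $b\equiv t$ | yes |

## 4 Conclusions and future work

Under the assumptions of Theorem 2.1, global convergence of a conjugate gradient formula is decided by the scalar recursion (1.1). Nonnegativity is necessary unless no cycle is amplified. Nonnegativity and sufficient descent together are not enough, as the exact PH⁺ region (3.1) shows.

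The theorem has several limits.

- It does not cover formulas that depend on $\|d_{k-1}\|$, on the steplength or on $k$.
- It does not establish necessity for nonnegative formulas when S fails.
- The counterexamples have Lipschitz gradients but need not be twice differentiable.
- Their steps are acceptable under (0.2), but need not be those chosen by a particular line search code.

It would be useful to remove these limits and to find the least dimension needed. Another question is how (I) and (II) relate to worst-case rates such as those in [12].
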